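# Robust Dynamic Coded Distributed Storage with Non-Commutative Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known fundamental limits of Robust Dynamic Coded Distributed Storage (RDCDS) concern additive increments. We ask how far they extend when an update multiplies the message by an increment from an arbitrary finite group $G$. If $G$ is not nilpotent, tolerating one dropout per update already forces the worst-case download cost to grow linearly in time, even with unlimited storage. If $G$ is nilpotent of class $c$, and the $S$ storage constrained servers together are too small to hold the last layer of the message, then with bounded download cost and read threshold $R_r>S$ an update can tolerate exactly $\lfloor (R_r-S-1)/c\rfloor$ dropout and colluding servers in total. With no constrained servers and a feasible tolerance $\Omega$, the optimal steady-state download cost from $u$ servers is exactly $\sum_{j=1}^c\delta_j\,u/(u-j\Omega)$, where $\delta_j$ is the fraction of the message in the $j$-th factor of the lower central series. These converses cover nonlinear, time-varying schemes and are uniform in the message length. For finite-state schemes we also bound the upload cost from below through the upper central series.

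## I. Introduction

In RDCDS, $N$ servers hold a message that can be read from any $R_r$ of them. A user who knows nothing about the storage must be able to add an increment to the message while some servers are offline, and any $X$ servers must learn nothing about that increment. Offline servers are never brought up to date.

Jia and Jia [1] found the optimal update threshold, download cost and upload cost when every server stores at most $1/K_c$ of the message. Zhao, Jia and Jia [2] did so when only $S$ servers have this limit. They showed that the number of dropouts plus $X$ can be as large as $R_r-\min(S+1,K_c)$.

Both works rely on the fact that increments commute, so that the position of a missed update among the others does not matter. Many natural updates do not commute. Examples are permuting records, rescaling a value before adding to it, and maintaining an order-dependent statistic such as $\sum_{s<t}x_sy_t$. In this work the increments come from an arbitrary finite group $G$, and we obtain three results.

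- **Update threshold.** A bounded download cost requires $G$ to be nilpotent. When the constrained servers are small, the tolerance of [2] is divided by the nilpotency class (Theorem 1).
- **Download cost.** Suppose that every update can be hidden from $\Omega$ servers. Then the $j$-th layer of the message is, in effect, hidden from $j\Omega$ servers. When $S=0$, this determines the optimal cost for every finite nilpotent group (Theorem 2).
- **Upload cost.** For finite-state schemes, a similar lower bound holds with the upper central series in place of the lower one (Theorem 3).

The closest earlier result is due to Raymond, Tesson and Thérien [3]. They proved that products in a finite group have bounded $k$-party number-on-forehead complexity if the group is nilpotent of class less than $k$, and linear complexity otherwise. The qualitative criterion in Theorem 1 is the storage counterpart of theirs. Their theorem does not determine rates, and does not treat security, storage limits or coding across long messages. Fosli, Ishai, Kolobov and Wootters [4] showed that the best download rate of linear homomorphic secret sharing is $1-dT/u$ for polynomials of degree $d$, $u$ servers and privacy $T$. For unitriangular matrices over a field, applying their scheme to each superdiagonal gives the cost in Theorem 2. We show that this sum over layers cannot be improved by any scheme. We also attain it with finite storage for every finite nilpotent group, without using polynomial coordinates.

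Several of our tools are known. The converses use the inequality of Babai, Nisan and Szegedy [5], the passage from box norms to random walks used by Gowers and Viola [6], Host–Kra cube groups [7], and averaging arguments from multilevel diversity coding [8], [9]. The upload bound uses commutators in the manner of Forney's work on group codes [10]. The schemes use replicated [11] and packed [12] secret sharing.

*Notations:* We write $[n]=\{1,\dots,n\}$ and $\mathbf A_{\mathcal B}=(\mathbf A_n)_{n\in\mathcal B}$. The group $G$ is finite and nontrivial, and logarithms and entropies are to base $|G|$. Let $[g,h]=g^{-1}h^{-1}gh$, with longer commutators bracketed from the left. The lower central series is $\gamma_1=G$, $\gamma_{j+1}=[\gamma_j,G]$, and it satisfies $[\gamma_i,\gamma_j]\subseteq\gamma_{i+j}$. The upper central series is $Z_0=\{1\}$, $Z_j=\{g:[g,h_1,\dots,h_j]=1\ \forall h_1,\dots,h_j\}$. The group is nilpotent of class $c$ if $\gamma_c\ne\{1\}=\gamma_{c+1}$, or equivalently $Z_{c-1}\neq G=Z_c$. In that case we put
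$$\delta_j=\log|\gamma_j/\gamma_{j+1}|,\qquad \zeta_j=\log|Z_j/Z_{j-1}|,\qquad j\in[c].$$
Each of these two sequences is positive and sums to 1.

## II. Problem Statement

The model is that of [2], with $G$ in place of $(\mathbb F_q,+)$. At time slot $t$ the message is $\mathbf W^{(t)}\in G^L$, and Server $n$ stores $\mathbf S^{(t)}_n$. The initial message is uniform, and a coordinator sets the initial storage. All random variables are discrete. In each slot a set $\mathcal D^{(t)}$ of servers, known to the user, drops out, and the user either reads or updates.

- **Storage cost:** $H(\mathbf S_n^{(t)})\le L/K_c$ for $n\in[S]$, where $K_c$ is a positive integer. The other servers are unconstrained.
- **Read:** If at least $R_r$ servers are available, each of them returns a function $\mathbf A_n^{(t)}$ of its storage, and these answers determine $\mathbf W^{(t)}$.
- **Update:** The user has a uniform increment $\boldsymbol\Delta^{(t)}\in G^L$ and sends $\mathbf Q_n^{(t)}$ to each available server. The new message is the coordinatewise product $\mathbf W^{(t+1)}=\mathbf W^{(t)}\boldsymbol\Delta^{(t)}$.
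- **$X^{(t)}$-security:** Any $X^{(t)}$ of the uploads are jointly independent of $\boldsymbol\Delta^{(t)}$.
- **Storage transition:** In an update, an available server computes $\mathbf S_n^{(t+1)}$ from $\mathbf S_n^{(t)}$ and $\mathbf Q_n^{(t)}$. In all other cases the storage is unchanged.
- **Independence:** The pairs $(\boldsymbol\Delta^{(t)},\mathbf Q^{(t)})$ are independent of each other and of the initial state.

In [2], each pair is only required to be independent of the current storage. By induction on $t$, the two conditions give the same joint law of storage and message. The download and upload costs are
$$C_r^{(t)}=\frac1L\sum_{n\notin\mathcal D^{(t)}}H(\mathbf A_n^{(t)}),\qquad C_u^{(t)}=\frac1L\sum_{n\notin\mathcal D^{(t)}}H(\mathbf Q_n^{(t)}).$$

A scheme has *tolerance* $\Omega\in[N]$ if, for some $d,X\ge0$ with $d+X=\Omega$, it supports $X$-secure updates with every dropout set of size $d$. This corresponds to the update threshold $R_u=N-\Omega+X$. Our converses need only one such pair $(d,X)$. The schemes for Theorems 1 and 2 support all pairs with $d+X\le\Omega$ simultaneously.

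The rules of a scheme may depend on $t$ and on past dropout sets. A scheme is *bounded* if $C_r^{(t)}$ is bounded over all times and all schedules of operations. It is *finite-state* if its storage alphabets are finite and none of its rules depends on $t$ or on past dropout sets. Finite-state schemes are bounded.

We call an $\Omega$-subset of $[N]$ a *label*, and write $\mathbb T$ for the set of labels. The *cyclic schedule* goes repeatedly through $\mathbb T$ in a fixed order. In a slot with label $T$, an $X$-secure update is made while the first $d$ servers of $T$ drop out. The read at slot $t$ follows $t$ such updates.

## III. Main Results

**Theorem 1 (update threshold).** *Let $\Omega\ge1$. A bounded scheme with tolerance $\Omega$ exists only if $G$ is nilpotent and its class $c$ satisfies*
$$c\Omega\le R_r-\min\bigl(S+1,\lceil\delta_cK_c\rceil\bigr).\tag{1}$$
*Otherwise, under the cyclic schedule, every scheme with tolerance $\Omega$ has $C_r^{(t)}\ge\kappa_0t$ for some read set and all $t\ge t_0$. The constants $\kappa_0>0$ and $t_0$ do not depend on $L$ or on the scheme.*

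*Conversely, let $G$ be nilpotent of class $c$. For suitable $L$, a finite-state scheme with tolerance $\Omega$ exists in each of the following cases:*

*(a) $c\Omega\le R_r-S-1$;*

*(b) $c\Omega\le R_r-c(K_c-1)-1$, and every prime factor of $|G|$ is at least $N+K_c$.*

In particular, if $S<\delta_cK_c$ and $X\le\lfloor(R_r-S-1)/c\rfloor$, the minimum update threshold of a bounded scheme is exactly
$$R_u=N-\Bigl\lfloor\frac{R_r-S-1}{c}\Bigr\rfloor+X.$$

For $u>c\Omega$, define
$$\Phi(u)=\sum_{j=1}^c\delta_j\,\frac{u}{u-j\Omega}.$$

**Theorem 2 (download cost).** *Let $G$ be nilpotent of class $c$, and let $1\le\Omega\le(R_r-S-1)/c$. Consider a read from $u$ unconstrained and $s$ constrained servers, where $u+s\ge R_r$. Under the cyclic schedule, every scheme with tolerance $\Omega$ satisfies*
$$C_r^{(t)}\ge\max\Bigl\{\Phi(u+s),\ \Phi(u)-\frac{s}{K_c}\cdot\frac{c\Omega}{u-c\Omega}\Bigr\}-O\Bigl(\frac{\ln t}{t}\Bigr),\tag{2}$$
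*where the implied constant depends only on $G$ and $N$. For suitable $L$, a single finite-state scheme with tolerance $\Omega$ achieves $C_r^{(t)}\le\Phi(u)$ for all reads, times and schedules. Hence, when $S=0$, the optimal worst-case download cost as $t\to\infty$ is exactly $\Phi(u)$.*

**Theorem 3 (upload cost).** *Let $G$ be nilpotent of class $c$. In a finite-state scheme with tolerance $\Omega$, every supported $X$-secure update with dropout set $\mathcal D$, where $|\mathcal D|+X\le\Omega$, satisfies*
$$C_u^{(t)}\ge\sum_{j=1}^c\zeta_j\,\frac{N-|\mathcal D|}{R_r-|\mathcal D|-X-(j-1)\Omega}.\tag{3}$$
*The bound is attained when $c=2$, $S=0$, $R_r=2\Omega+1$, $|\mathcal D|=\Omega$ and $X=0$.*

**Remark 1.** For abelian $G$ we have $c=\delta_1=\zeta_1=1$. Then (1) is the threshold of [2], the two terms in (2) are its two download formulas, and (3) is the upload cost of [1].

**Remark 2.** The necessity of nilpotency and of $c\Omega<R_r$ persists when the message symbols lie in a set on which $G$ acts faithfully and transitively, as we show in Section IV. For example, the maps $w\mapsto aw+b$, $a\ne0$, on $\mathbb F_q$ form a group that is not nilpotent when $q\ge3$. So if updates may rescale the symbols as well as add to them, one dropout per update makes the download cost grow linearly. This holds even when the read reaches all $N$ servers.

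## IV. Converse Proofs of Theorems 1–3

We need two lemmas. The first is a standard description of cube groups [7], and it is also used for achievability. Let $\mathcal I$ be a finite set. For $\emptyset\ne\mathcal S\subseteq\mathcal I$ and $g\in G$, let $g^{\uparrow\mathcal S}$ be the tuple, indexed by the subsets $\mathcal U\subseteq\mathcal I$, whose entry is $g$ if $\mathcal U\supseteq\mathcal S$ and $1$ otherwise. Let $\mathrm{Cube}(\mathcal I)$ be the group generated by the tuples $g^{\uparrow\{i\}}$ under entrywise multiplication. Order the nonempty subsets of $\mathcal I$ by nondecreasing size.

**Lemma 1.** *(a) If $g\in\gamma_{|\mathcal S|}$, then $g^{\uparrow\mathcal S}\in\mathrm{Cube}(\mathcal I)$.*

*(b) For every $(v_{\mathcal U})\in\mathrm{Cube}(\mathcal I)$ there are $w_{\mathcal S}\in\gamma_{|\mathcal S|}$ such that $v_{\mathcal U}=\prod_{\emptyset\ne\mathcal S\subseteq\mathcal U}w_{\mathcal S}$ for all $\mathcal U$. Each $w_{\mathcal S}$ is a function of $(v_{\mathcal U})_{\emptyset\neq\mathcal U\subseteq\mathcal S}$.*

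*Proof.* We have $[g^{\uparrow\mathcal S},h^{\uparrow\mathcal S'}]=[g,h]^{\uparrow(\mathcal S\cup\mathcal S')}$, which gives (a) by induction on $|\mathcal S|$.

For (b), let $E_{\mathcal S}=\{g^{\uparrow\mathcal S}:g\in\gamma_{|\mathcal S|}\}$. Then $[E_{\mathcal S},E_{\mathcal S'}]\subseteq E_{\mathcal S\cup\mathcal S'}$, and $\mathcal S\cup\mathcal S'$ does not precede $\mathcal S'$. So each $E_{\mathcal S}$ normalizes the group generated by the later ones. By downward induction, the ordered product of all the $E_{\mathcal S}$ is a group. It contains the generators of $\mathrm{Cube}(\mathcal I)$, which gives the factorization. Since $w_{\mathcal S}$ is the last factor of $v_{\mathcal S}$, it is determined recursively. ∎

Write $\mathbf W=\mathbf W^{(t)}$, and let $\mathbf W_{[j]}$ be its image in $(G/\gamma_j)^L$. The second lemma says that short answers from $j\Omega$ servers reveal almost nothing about $\mathbf W$ beyond $\mathbf W_{[j]}$, however much those servers store.

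**Lemma 2.** *There are $B,\kappa>0$, depending only on $G$ and $N$, with the following property. Run a scheme with tolerance $\Omega$ under the cyclic schedule. Let $j\ge1$ and $|\mathcal B|\le j\Omega$, and let $\mathbf A_n$ be any function of $\mathbf S_n^{(t)}$ for $n\in\mathcal B$. Then for all $\eta\in(0,1]$,*
$$I(\mathbf A_{\mathcal B};\mathbf W\mid\mathbf W_{[j]})\le\eta\bigl(H(\mathbf A_{\mathcal B})+L\bigr)+BL\exp(-\kappa\eta t).\tag{4}$$

*Proof.* The left side equals $I(\mathbf A_{\mathcal B};\mathbf W)-I(\mathbf A_{\mathcal B};\mathbf W_{[j]})$, so it is nonincreasing in $j$. We may therefore assume that $\mathcal B\ne\emptyset$ and $j=\lceil|\mathcal B|/\Omega\rceil\le N$. Cover $\mathcal B$ by distinct labels $T_1,\dots,T_j$, listed in schedule order.

*Step 1: conditioning.* Let $m=\lfloor t/|\mathbb T|\rfloor$. In each of the first $m$ periods, select the slots labeled $T_1,\dots,T_j$. Let $V_i$ consist of the increments and uploads of the selected slots labeled $T_i$. Let $Y$ consist of the initial state, all data of the unselected slots, and, for each selected slot, the $X$ uploads sent to servers in its label.

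Fix a value of $Y$. Until the last paragraph of the proof, probabilities are conditional on this value. The $V_i$ remain independent. By security, the selected increments remain independent and uniform. For $n\in T_i$, the answer $\mathbf A_n$ does not depend on $V_i$. So the indicator of $\{\mathbf A_{\mathcal B}=a\}$ is a product of $j$ indicators, of which the $i$-th does not depend on $V_i$.

Let $V_i'$ be independent copies of the $V_i$. For $\mathcal U\subseteq[j]$, let $\mathbf W^{\mathcal U}$ be the message obtained by replacing $V_i$ with $V_i'$ for all $i\in\mathcal U$. The inequality of [5], which consists of $j$ applications of Cauchy–Schwarz, gives for every real function $F$
$$\bigl|\mathbb E\,[\mathbf 1(\mathbf A_{\mathcal B}=a)F(\mathbf W)]\bigr|^{2^j}\le\mathbb E\prod_{\mathcal U\subseteq[j]}F(\mathbf W^{\mathcal U}).\tag{5}$$

*Step 2: one coordinate.* Let $f:G\to\mathbb R$ satisfy $|f|\le|G|$ and sum to zero on every coset of $\gamma_j$. We claim that for each $\ell\in[L]$,
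$$\Bigl|\mathbb E\prod_{\mathcal U}f(W^{\mathcal U}_\ell)\Bigr|\le\epsilon^{2^j},\qquad\epsilon=B_0\exp(-\kappa t),\tag{6}$$
where $B_0\ge1$ and $\kappa>0$ depend only on $G$ and $N$.

We have $W_\ell=b_0y_1b_1\cdots y_{jm}b_{jm}$, where the $y_k$ are the selected increment symbols and the $b_k$ are fixed. Put $b=b_0\cdots b_{jm}$. Then $W_\ell b^{-1}$ is the ordered product of conjugates of the $y_k$ by fixed elements, and conjugation preserves uniformity. Hence $(W_\ell^{\mathcal U}b^{-1})_{\mathcal U}$ is distributed as a product of $m$ independent copies of
$$\xi=(g_{1,\mathcal U}\cdots g_{j,\mathcal U})_{\mathcal U}.$$
Here $g_{i,\mathcal U}$ is $g_i'$ if $i\in\mathcal U$ and $g_i$ otherwise, and all $g_i,g_i'$ are independent and uniform in $G$.

Let $J$ be the group generated by the support of $\xi$. The support contains the identity, so the random walk is irreducible and aperiodic on $J$. After $m$ steps its $\ell_1$-distance from the uniform law is at most $C\rho^m$, where $C$ and $\rho<1$ depend only on $G$ and $j$.

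The support also contains every $g^{\uparrow\{i\}}$. By Lemma 1(a), the uniform law on $J$ is therefore invariant under multiplying the single entry $\mathcal U=[j]$ by an element of $\gamma_j$. Under that law the expectation in (6) is zero. So the left side of (6) is at most $|G|^{2^j}C\rho^m$. The claim follows because $j\le N$ and $m\ge t/2^N-1$.

*Step 3: all coordinates.* Fix $a$ and $w\in G^L$, and put $p=\Pr(\mathbf A_{\mathcal B}=a,\mathbf W_{[j]}=w_{[j]})$. Let $\chi_\ell$ be the indicator of the coset $w_\ell\gamma_j$, and let $f_\ell=|\gamma_j|\mathbf 1_{\{w_\ell\}}-\chi_\ell$. Expanding $\prod_\ell(f_\ell+\chi_\ell)$ gives
$$|\gamma_j|^L\Pr(\mathbf A_{\mathcal B}=a,\mathbf W=w)=\sum_{\mathcal L\subseteq[L]}\mathbb E\Bigl[\mathbf 1(\mathbf A_{\mathcal B}=a)\prod_{\ell\in\mathcal L}f_\ell(W_\ell)\prod_{\ell\notin\mathcal L}\chi_\ell(W_\ell)\Bigr].$$

We bound the term indexed by $\mathcal L$ in two ways. Since $|f_\ell|\le|G|\chi_\ell$, it is at most $|G|^{|\mathcal L|}p$. Since the coordinates of the increments are independent, the right side of (5) factors over $\ell$, so by (6) the term is also at most $\epsilon^{|\mathcal L|}$. Taking the weighted geometric mean, it is at most $p^{1-\eta}(|G|\epsilon^\eta)^{|\mathcal L|}$. Therefore
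$$|\gamma_j|^L\Pr(\mathbf A_{\mathcal B}=a,\mathbf W=w)\le p^{1-\eta}\bigl(1+|G|\epsilon^\eta\bigr)^L.$$

Now take logarithms and average over $(\mathbf A_{\mathcal B},\mathbf W,Y)$. This gives
$$L\log|\gamma_j|-H(\mathbf W\mid\mathbf A_{\mathcal B},\mathbf W_{[j]},Y)\le\eta H(\mathbf A_{\mathcal B},\mathbf W_{[j]}\mid Y)+L\log(1+|G|\epsilon^\eta).$$
The left side is at least $I(\mathbf A_{\mathcal B};\mathbf W\mid\mathbf W_{[j]})$. So (4) holds with $B=B_0|G|/\ln|G|$. ∎

We now prove the three lower bounds.

**(Lower bound on the update threshold)** We first find a read, a set $\mathcal B$ of available servers with $|\mathcal B|\le j\Omega$, and a constant $\theta>0$ such that
$$I(\mathbf A_{\mathcal B};\mathbf W\mid\mathbf W_{[j]})\ge\theta L.\tag{7}$$
If $G$ is not nilpotent, take any read, let $\mathcal B$ be all the available servers, and put $j=N$ and $\theta=\log|\gamma_N|$.

Suppose instead that $G$ has class $c$ and (1) fails. Put $s=\max(R_r-c\Omega,0)$, so that $s\le S$ and $s<\delta_cK_c$. Read from a set of $R_r$ servers that contains $[s]$, and let $\mathcal B$ be the other $R_r-s\le c\Omega$ servers of this set. Then
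$$\delta_cL=H(\mathbf W\mid\mathbf W_{[c]})\le I(\mathbf A_{\mathcal B};\mathbf W\mid\mathbf W_{[c]})+sL/K_c.$$
So (7) holds with $j=c$ and $\theta=\delta_c-s/K_c$.

In either case, choose $\beta>0$ with $B\exp(-\kappa\beta)\le\theta/2$. For $t\ge\beta$, Lemma 2 with $\eta=\beta/t$ gives
$$C_r^{(t)}\ge\frac{\theta t}{2\beta}-1.$$
This proves the converse part of Theorem 1.

For Remark 2, write each message symbol as the image of a base point under $W_\ell$, with the initial $W_\ell$ uniform among the possible choices. Lemma 2 still applies, since its proof does not assume that $\mathbf W$ is recoverable. Suppose that $\gamma_j\ne\{1\}$ and that the set $\mathcal B$ of all available servers has size at most $j\Omega$. As $\gamma_j$ is normal and the action is faithful and transitive, its orbits have a common size of at least 2. Given $\mathbf W_{[j]}$, the message symbols are independent and uniform on such orbits. So (7) holds with $\theta=\log2$, and linear growth follows as above.

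**(Lower bound on the download cost)** Since $\Phi(u),\Phi(u+s)\le N$, we may assume that $C_r^{(t)}\le N$. For large $t$, apply Lemma 2 with $\eta=\ln t/(\kappa t)$. For every $j$ and every set $\mathcal B$ of $j\Omega$ available servers, we obtain
$$I(\mathbf A_{\mathcal B};\mathbf W\mid\mathbf W_{[j]})\le\varepsilon_tL,\qquad\varepsilon_t=O(\ln t/t).\tag{8}$$

Let $\mathcal E$ be either empty or the set of available constrained servers. Let $\mathcal V$ be the set of the other available servers, so that $v=|\mathcal V|>c\Omega$. Order $\mathcal V$ uniformly at random, and let $\mathcal B_k$ be its first $k$ members. For $0\le k<v$, define
$$\phi_j(k)=\frac{1}{v-k}\,\mathbb E\,H(\mathbf A_{\mathcal V}\mid\mathbf A_{\mathcal B_k},\mathbf A_{\mathcal E},\mathbf W_{[j]}),$$
where the expectation is over the order. By the chain rule, this is the mean over $i>k$ of the expected conditional entropy of the $i$-th answer given the earlier ones, $\mathbf A_{\mathcal E}$ and $\mathbf W_{[j]}$. These entropies are nonincreasing in $i$. Hence $\phi_j(k)$ is nonincreasing in $k$, which is Han's inequality.

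Let $\mathcal B=\mathcal B_{j\Omega}$. Since all the answers together determine $\mathbf W$,
$$H(\mathbf A_{\mathcal V}\mid\mathbf A_{\mathcal B},\mathbf A_{\mathcal E},\mathbf W_{[j]})=H(\mathbf W_{[j+1]}\mid\mathbf A_{\mathcal B},\mathbf A_{\mathcal E},\mathbf W_{[j]})+H(\mathbf A_{\mathcal V}\mid\mathbf A_{\mathcal B},\mathbf A_{\mathcal E},\mathbf W_{[j+1]}).$$
By (8), the first term on the right has expectation at least $(\delta_j-\varepsilon_t)L-I_j$, where
$$I_j=\mathbb E\,I(\mathbf A_{\mathcal E};\mathbf W_{[j+1]}\mid\mathbf A_{\mathcal B_{j\Omega}},\mathbf W_{[j]}).$$
Consequently, for $j\in[c]$,
$$\phi_j((j-1)\Omega)\ge\phi_j(j\Omega)\ge\frac{(\delta_j-\varepsilon_t)L-I_j}{v-j\Omega}+\phi_{j+1}(j\Omega).\tag{9}$$

Expand the information between $\mathbf A_{\mathcal E}$ and the sequence $\mathbf A_{\mathcal B_\Omega},\mathbf W_{[2]},\mathbf A_{\mathcal B_{2\Omega}},\mathbf W_{[3]},\dots$ by the chain rule. The $I_j$ are expectations of distinct terms of this expansion, so $\sum_jI_j\le H(\mathbf A_{\mathcal E})$. Summing (9) and using $v\phi_1(0)\le H(\mathbf A_{\mathcal V})$, we obtain
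$$LC_r^{(t)}\ge H(\mathbf A_{\mathcal V})+H(\mathbf A_{\mathcal E})\ge L\Phi(v)-\frac{c\Omega}{v-c\Omega}H(\mathbf A_{\mathcal E})-cN\varepsilon_tL.$$
Since $H(\mathbf A_{\mathcal E})\le|\mathcal E|L/K_c$, the two choices of $\mathcal E$ give (2).

**(Lower bound on the upload cost)** Put $m_j=R_r-|\mathcal D|-X-(j-1)\Omega$. By Theorem 1 we have $c\Omega<R_r$, so $m_1\ge\dots\ge m_c\ge1$. Let $\boldsymbol\Delta_{\langle j\rangle}$ be the image of the increment in $(G/Z_j)^L$. We first show that, for $j\in[c]$,
$$\text{any }m_j+X\text{ of the uploads determine }\boldsymbol\Delta_{\langle j-1\rangle}.\tag{10}$$

Each possible outcome of a supported update defines a tuple $(\tau_1,\dots,\tau_N,\boldsymbol\Delta)$, where $\tau_n$ is the map applied to the storage of Server $n$. Under successive execution these tuples generate a finite monoid $M$. Choose an idempotent $e\in M$ with $|eMe|$ minimal. If $e'\in eMe$ is idempotent, then $e'Me'=eMe$ by minimality, so $e'=e$. A finite monoid with only one idempotent is a group, so $eMe$ is a group. The projection onto each component is a homomorphism, and the last component of $e$ is $1$.

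Call $x\in eMe$ *trivial at $n$* if its $n$-th component equals that of $e$. We use three facts.

1. If $x$ is trivial at $R_r$ servers, then its last component is $1$. Indeed, $x$ and $e$ are realized by sequences of updates of positive probability. From the same initial state, they lead to the same storage at these servers, and hence to the same message.
2. Let $\sigma,\sigma'$ be two outcomes of one update, with increments $\boldsymbol\Delta,\boldsymbol\Delta'$. Then $(e\sigma e)^{-1}(e\sigma'e)$ has last component $\boldsymbol\Delta^{-1}\boldsymbol\Delta'$. It is trivial at the dropout servers and wherever the two uploads agree.
3. For every label $T$ and every $h\in G^L$, some element is trivial on $T$ and has last component $h$. To see this, take the update that the cyclic schedule uses for $T$. By security, any possible value of the uploads to $T$ is compatible with both of the increments $1$ and $h$. Now apply fact 2.

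Suppose that two outcomes of the given update, with increments $\boldsymbol\Delta,\boldsymbol\Delta'$, agree on a set $\mathcal E$ of $m_j+X$ available servers. Let $x_1$ be the element given by fact 2. Extend $\mathcal E\cup\mathcal D$ to a set of $R_r$ servers by adding disjoint labels $T_2,\dots,T_j$. For arbitrary $h_2,\dots,h_j\in G^L$, let $x_i$ be given by fact 3 for $(T_i,h_i)$.

The commutator $[x_1,\dots,x_j]$ is trivial wherever one of the $x_i$ is trivial, and hence at $R_r$ servers. By fact 1, $[\boldsymbol\Delta^{-1}\boldsymbol\Delta',h_2,\dots,h_j]=1$. Thus $\boldsymbol\Delta^{-1}\boldsymbol\Delta'\in Z_{j-1}^L$, which proves (10).

Order the available servers uniformly at random. Let $\mathcal X$ be the first $X$ of them and $\mathcal B_m$ the next $m$, and put
$$\psi_j(m)=\frac1m\,\mathbb E\,H(\mathbf Q_{\mathcal B_m}\mid\mathbf Q_{\mathcal X},\boldsymbol\Delta_{\langle j\rangle}).$$
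By Han's inequality, $\psi_j(m)$ is nonincreasing in $m$. By (10) and security,
$$\psi_j(m_j)=\zeta_jL/m_j+\psi_{j-1}(m_j).$$
For $j\ge2$ the last term is at least $\psi_{j-1}(m_{j-1})$. So the average entropy of an upload is at least $\psi_c(1)\ge\psi_c(m_c)\ge\sum_j\zeta_jL/m_j$, which is (3). ∎

## V. Achievability Proofs of Theorems 1–3

In our schemes the message is an ordered product of *factors*. Each factor carries a label and is withheld from the servers in that label. The coordinator starts from storage consisting of identity elements and writes the initial message as one factor.

### A. Motivating Example

Let $G$ be the Heisenberg group, that is, $\mathbb F_q^3$ with the product
$$(x,y,z)(x',y',z')=(x+x',\,y+y',\,z+z'+xy').$$
Here $c=2$, $\delta_1=2/3$ and $\delta_2=1/3$. Take $N=R_r=3$, $S=0$ and $\Omega=L=1$.

#### 1) Construction of the Storage

Let $(x_i,y_i,z_i)$ be the product of the factors labeled $i$. Let $z_{ij}$ be the third entry of the product of the factors labeled $i$ or $j$. Server $n$ stores those of these quantities whose indices avoid $n$.

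#### 2) Execution of the Read Operation

Each server returns two field symbols.

| Server | First symbol | Second symbol |
|---|---|---|
| 1 | $x_2-y_2+x_3$ | $z_{23}-z_2$ |
| 2 | $y_1-x_1+y_3$ | $z_{13}-z_3$ |
| 3 | $x_1+y_2$ | $z_{12}-z_1$ |

Let the message be $(x,y,z)$. The first symbols of Servers 1 and 3 sum to $x$, and those of Servers 2 and 3 sum to $y$. Each term of $z$ involves at most two labels, so by inclusion–exclusion the three second symbols sum to $z$. The download cost is $6/3=2=\Phi(3)$. With additive updates on the same alphabet it would be $3/2$.

#### 3) Execution of the Update Operation

If Server $i$ drops out, the increment becomes a factor labeled $i$. If no server drops out and $X=1$, the user writes the increment as a random product of three factors, one for each label. Each server receives the factors whose labels avoid it, which is all it needs to update its storage.

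### B. General Scheme

Assume that $c\Omega\le R_r-S-1$. Let $L=r\cdot N!$, where $2^r\ge N\cdot N!$.

**Lemma 3.** *There are integer $L\times L$ matrices $\mathbf P_1,\dots,\mathbf P_N$ with the following property. For every nonempty $\mathcal B\subseteq[N]$, the first $L/|\mathcal B|$ columns of the matrices $\mathbf P_n$, $n\in\mathcal B$, together form a matrix that is invertible modulo $|G|$.*

*Proof.* For each prime $p$ dividing $|G|$, take a Vandermonde matrix over $\mathbb F_{p^r}$ with $N!$ rows and $N\cdot N!$ distinct nodes. Give $N!$ columns to each server, and replace each entry by its $r\times r$ multiplication matrix over $\mathbb F_p$. Any $N!$ of the original columns are independent, so the property holds modulo $p$. Combine the primes by the Chinese remainder theorem. ∎

#### 1) Construction of the Storage

A *history* is a finite sequence of labeled factors from $G^L$. For $\mathcal S\subseteq\mathbb T$, let $\mathbf V_{\mathcal S}$ be the ordered product of the factors whose labels are in $\mathcal S$. Thus $\mathbf W=\mathbf V_{\mathbb T}$.

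The constrained servers store nothing. An unconstrained Server $n$ stores every $\mathbf V_{\mathcal S}$ such that $1\le|\mathcal S|\le c$ and no label in $\mathcal S$ contains $n$. This is at most $\binom N\Omega^c$ message sizes, at all times.

Consider functions from histories to $G$, multiplied pointwise. Say that a function has *weight $j$*, where $j\geq1$, if its values lie in $\gamma_j$ and all but at most $j\Omega$ of the unconstrained servers can compute it from their own storage. Let $\mathcal F_j$ be the group generated by the functions of weight at least $j$.

**Lemma 4.** *Each coordinate $W_\ell$ of the message lies in $\mathcal F_1$, and $\mathcal F_{c+1}=\{1\}$. Each $\mathcal F_j$ is normal in $\mathcal F_1$, and $\mathcal F_j/\mathcal F_{j+1}$ is central in $\mathcal F_1/\mathcal F_{j+1}$.*

*Proof.* Appending a factor $g$ with label $T$ multiplies the tuple $(V_{\mathcal S,\ell})_{\mathcal S}$ by $g_\ell^{\uparrow\{T\}}$. So this tuple lies in $\mathrm{Cube}(\mathbb T)$, and Lemma 1(b) gives $W_\ell=\prod_{\mathcal S}w_{\mathcal S}$. The function $w_{\mathcal S}$ is trivial if $|\mathcal S|>c$. Otherwise every unconstrained server outside the labels in $\mathcal S$ can compute it, so it has weight $|\mathcal S|$. Hence $W_\ell\in\mathcal F_1$. Also $\mathcal F_{c+1}=\{1\}$, because $\gamma_{c+1}=\{1\}$.

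Inversion preserves weight. If $f$ has weight $i$ and $g$ has weight $j$, then $[f,g]$ has weight $i+j$. Since $g^{-1}fg=f[f,g]$, each $\mathcal F_j$ is normal. The generators of $\mathcal F_j$ commute with those of $\mathcal F_1$ modulo $\mathcal F_{j+1}$, which gives centrality. ∎

#### 2) Execution of the Read Operation

Let $\mathcal A$ be the set of available unconstrained servers, so that $u=|\mathcal A|\ge R_r-S>c\Omega$. Put $L_j=L/(u-j\Omega)$, so that $L_1\le\dots\le L_c\le L$. For $k\in[L_c]$, let $\lambda(k)$ be the least $j$ with $k\le L_j$.

Server $n\in\mathcal A$ will return elements $a_{n,k}\in\gamma_{\lambda(k)}$ for $k\in[L_c]$. The user computes, in a fixed order,
$$\widehat W_\ell=\prod_{n\in\mathcal A}\prod_{k=1}^{L_c}a_{n,k}^{\mathbf P_n(\ell,k)},\qquad\ell\in[L].\tag{11}$$

This decoder is not a homomorphism, so we construct the answers by successive correction. We claim that for each $j\in[c+1]$ there are functions $a_{n,k}\in\mathcal F_1$ such that

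- (i) Server $n$ can compute $a_{n,k}$, and its values lie in $\gamma_{\lambda(k)}$;
- (ii) $\widehat W_\ell\equiv W_\ell$ modulo $\mathcal F_j$ for all $\ell$.

For $j=1$, take all $a_{n,k}=1$. Suppose that the claim holds for some $j\le c$. Modulo $\mathcal F_{j+1}$, each error $\widehat W_\ell^{-1}W_\ell$ is a finite product of functions of weight $j$. We remove these functions one at a time.

Let $f$ be one of them, occurring in coordinate $\ell$. Choose a set $\mathcal B\subseteq\mathcal A$ of $u-j\Omega$ servers that can compute $f$. By Lemma 3, there are integers $y_{n,k}$ such that
$$\sum_{n\in\mathcal B}\sum_{k\le L_j}\mathbf P_n(\ell',k)\,y_{n,k}\equiv\mathbf 1(\ell'=\ell)\pmod{|G|}\qquad\text{for all }\ell'\in[L].$$
Replace $a_{n,k}$ by $a_{n,k}f^{y_{n,k}}$ for $n\in\mathcal B$ and $k\le L_j$. For these $k$ we have $\gamma_j\subseteq\gamma_{\lambda(k)}$, so (i) is preserved.

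The function $f$ is central modulo $\mathcal F_{j+1}$, and $f^{|G|}=1$. So modulo $\mathcal F_{j+1}$, the replacement multiplies $\widehat W_\ell$ by $f$ and leaves the other outputs of (11) unchanged. Once every $f$ has been treated, (ii) holds for $j+1$. This proves the claim.

Since $\mathcal F_{c+1}=\{1\}$, the final answers give $\widehat{\mathbf W}=\mathbf W$ for every history. The answer functions are chosen once for each set $\mathcal A$ and do not depend on time. The entropy of the answer of each server is at most
$$\sum_{k=1}^{L_c}\log|\gamma_{\lambda(k)}|=\sum_{k=1}^{L_c}\sum_{j=\lambda(k)}^{c}\delta_j=\sum_{j=1}^c\delta_jL_j.$$
Hence $C_r^{(t)}\le\Phi(u)$.

#### 3) Execution of the Update Operation

Let $|\mathcal D|+X\le\Omega$. The user draws one factor $\boldsymbol\Delta_T\in G^L$ for each label $T\supseteq\mathcal D$, uniformly subject to
$$\prod_{T\supseteq\mathcal D}\boldsymbol\Delta_T=\boldsymbol\Delta,\tag{12}$$
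where the product is in a fixed order. Each available unconstrained Server $n$ receives the factors with $n\notin T$ and multiplies them into its stored products. Every label used contains $\mathcal D$, so the products held by the dropout servers do not change.

For any set $\mathcal X$ of $X$ servers, some label $T_0$ contains $\mathcal D\cup\mathcal X$. Equation (12) has a unique solution for $\boldsymbol\Delta_{T_0}$ given the other factors. So those other factors are uniform and independent of $\boldsymbol\Delta$. They determine $\mathbf Q_{\mathcal X}$, which proves security.

This proves Theorem 1(a) and completes the proof of Theorem 2. ∎

For the equality case of Theorem 3, let $c=2$, $S=0$, $R_r=2\Omega+1$, $|\mathcal D|=\Omega$ and $X=0$. Write $\boldsymbol\Delta=\mathbf y\mathbf z$, where $\mathbf z\in Z_1^L$ and the entries of $\mathbf y$ lie in a fixed transversal of $Z_1$. Upload $\mathbf y$ to the above scheme as a single factor labeled $\mathcal D$. In addition, send each available Server $n$ the elements
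$$\prod_\ell z_\ell^{\mathbf P_n(\ell,k)},\qquad k\le L/(\Omega+1),$$
which it multiplies into a separate register for the label $\mathcal D$.

Any $R_r$ servers include $\Omega+1$ servers outside a given label. By Lemma 3, they determine the product of the vectors $\mathbf z$ with that label. These vectors are central, so together with the product of the other factors they give the message. Each upload has entropy at most $\zeta_2L+\zeta_1L/(\Omega+1)$, which matches (3). ∎

### C. Scheme Using the Constrained Servers

It remains to prove Theorem 1(b). We use the following theorem of Lazard [13]; see also [14]. Let $G=G_0=G_1\supseteq G_2\supseteq\dots\supseteq G_{m+1}=\{1\}$ be subgroups with $[G_i,G_j]\subseteq G_{i+j}$, where all later terms are trivial. Then the sequences
$$x\mapsto g_0\,g_1^{\binom x1}\cdots g_m^{\binom xm},\qquad g_i\in G_i,\tag{13}$$
form a group under pointwise multiplication.

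Put $D=\Omega+K_c-1$ and $G_i=\gamma_{\lceil i/D\rceil}$ for $i\ge1$. The hypotheses then hold with $m=cD\le R_r-1$. Since $G_i=G$ for $i\le D$, the group (13) contains $x\mapsto g^{f(x)}$ for every $g\in G$ and every integer polynomial $f$ of degree at most $D$.

The differences of distinct elements of $[N+K_c]$ are units modulo $|G|$. So for each label $T$ and each $k\in[K_c]$, interpolation gives an integer polynomial $f_{T,k}$ of degree at most $D$ with the following values modulo $|G|$. It equals $1$ at $N+k$, and it equals $0$ on $T$ and at the other points $N+k'$.

Let $K_c$ divide $L$. To update, the user splits each factor in (12) into $K_c$ equal blocks $\boldsymbol\Delta_{T,k}$ and forms
$$\mathbf Q(x)=\prod_{T\supseteq\mathcal D}\prod_{k=1}^{K_c}\boldsymbol\Delta_{T,k}^{f_{T,k}(x)}.$$
Server $n$ stores an element of $G^{L/K_c}$ and multiplies it by $\mathbf Q(n)$, so the storage constraint holds. The upload $\mathbf Q(n)$ involves only factors with $n\notin T$. It is therefore trivial for $n\in\mathcal D$, and security follows as before.

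Let $\mathbf F(x)$ be the ordered product of all the sequences $\mathbf Q(x)$ so far. Server $n$ holds $\mathbf F(n)$, and the $k$-th block of the message is $\mathbf F(N+k)$. Suppose that two histories give the same storage at $R_r$ servers. In each coordinate, the quotient of their sequences has the form (13) and equals $1$ at $m+1$ points $n\in[N]$.

The determinant of the matrix $\bigl(\binom ni\bigr)_{n,\,0\le i\le m}$ divides the Vandermonde determinant of these points, so it is a unit modulo $|G|$. If all $g_i$ lie in $\gamma_j$, solving the resulting linear system in the abelian group $\gamma_j/\gamma_{j+1}$ shows that they all lie in $\gamma_{j+1}$. By induction all $g_i$ equal $1$, and the two messages coincide. Hence the storage of any $R_r$ servers determines the message. ∎

## VI. Conclusion

Among finite groups of updates, RDCDS with positive tolerance and bounded download cost extends only to the nilpotent ones. For these groups we determined the update threshold when $S<\delta_cK_c$, and the steady-state download cost when $S=0$.

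Three questions remain open for non-abelian groups. The two sides of Theorem 1 need not meet when $S\ge\delta_cK_c$. When constrained servers take part in a read, the steady-state bounds of Theorem 2 may differ by up to $\frac{s}{K_c}\cdot\frac{c\Omega}{u-c\Omega}$. Finally, the upload bound is shown to be tight only in the case stated in Theorem 3, and our download-optimal scheme does not try to minimize the upload or the storage at unconstrained servers.
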